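\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[lined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\up}{\overline{\theta}}
\DeclareMathOperator{\vol}{vol}

\title{Adaptive Benders decomposition with an optimal number of SDDP calls for stochastic programs with block-separable multistage recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many subproblem solves are needed for a stochastic program in which all nodes of a strategic tree share one multistage recourse function of $p$ variables. Mazzi, McKinnon and Zhang proved that Adaptive Benders decomposition with $\delta$-optimal SDDP solves reaches a gap $\epsilon$ in finitely many iterations if $\epsilon>2\delta\sum_i\pi_i$, where $\pi_i$ are the node weights. We give a stabilised algorithm and show that (1) the condition $\epsilon>\delta\sum_i\pi_i$ is enough, and this threshold cannot be lowered, (2) for a convex master problem, the error after $Q$ solves, apart from that due to $\delta$, is of order
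\[
Q^{-2/p}\,\min\Big\{\sum\nolimits_i\pi_ie^{-k_i}:\ k_i\ge0,\ \sum\nolimits_ik_i\le Q/p\Big\},
\]
and (3) no deterministic or randomised method that treats the subproblem as a black box does better. The upper and lower bounds agree up to absolute constant factors in the error and in $Q$, for every dimension and every weight vector. For $N$ nodes of weight $1/N$, the optimal number of solves is $\Theta\big(N\ln(1+\Theta(1/\epsilon)^{p/2}/N)\big)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider optimisation problems that can be written as
\begin{equation}\label{eq:MP}
\mathbf{MP}:\qquad \min_{\bx\in\X}\; f(\bx)+\sum_{i\in\I}\pi_i\,g(x_i).
\end{equation}
Here $\I$ is a set of $N$ nodes. Node $i$ has a weight $\pi_i>0$ and a subvector $x_i\in\R^p$ of $\bx$, and different subvectors may share entries. We write $\Pi:=\sum_i\pi_i$. All nodes have the same recourse function, the value of a multistage stochastic linear program
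\begin{equation}\label{eq:SP}
\mathbf{SP}(x):\qquad g(x):=\min\Big\{\mathbb{E}\sum_{d=1}^{\mathbf d}c_d^\top y_d:\ y_d\in\mathcal Y_d,\ A_dy_d\le x^\top B_db_d+C_dy_{d-1}\Big\},
\end{equation}
in which $b_d$ is random, $y_0=0$, and the decisions $y_d$ are non-anticipative. In power system planning, $x_i$ is the capacity available at a node of a long-term scenario tree and $g(x_i)$ is the cost of operating it. Each evaluation of $g$ takes a run of stochastic dual dynamic programming (SDDP) \cite{PP} to some tolerance $\delta$. We refer to such a run as a \emph{call}, and we ask how many calls are needed to solve \eqref{eq:MP} to a tolerance $\epsilon$.

\subsection{Prior work}\label{sec:prior}

Block-separable recourse is due to \cite{Louveaux} and underlies multi-horizon stochastic programming \cite{Kaut}. Adaptive Benders decomposition \cite{Mazzi21} uses a subproblem solved at one node to bound the recourse cost at all other nodes, and a level stabilisation was added in \cite{Zhang24}. Mazzi, McKinnon and Zhang \cite{MMZ} combined it with an SDDP algorithm that returns deterministic bounds. Their main convergence result \cite[Theorem~3]{MMZ} gives finite termination when $\epsilon>2\delta\Pi$. No rate is stated. Their packing argument, made quantitative, gives a number of iterations proportional to $N(\epsilon-2\delta\Pi)^{-p}$, which shows no benefit from cut sharing. They leave stabilisation to future work.

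The cost of a single SDDP run is studied in \cite{Lan,ZhangSun,Leclere}. We study the number of runs, for which two kinds of bound are available.

The first kind ignores that the nodes share $g$. Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong} minimise a sum of $N$ unrelated convex functions, each depending on $p$ coordinates, with $O(Np\log(Np/\epsilon))$ exact subgradient calls. They also give a lower bound $\Omega(Np\log(1/\epsilon))$ for that problem. This is the work closest to ours. From it we take the idea of keeping inner and outer models and of querying one block at a centroid, so that one of the two models improves a volume potential by Gr\"unbaum's inequality. The smoothing that we use is related to the entropic barrier \cite{BE}.

The second kind ignores the master problem and approximates $g$ everywhere. It is classical that about $\epsilon^{-p/2}$ affine pieces suffice \cite{Dudley}. The constant can be taken exponential in the dimension \cite{NNR}, and greedy constructions are analysed in \cite{Kamenev,Rote}. Section~\ref{sec:basic} is a version of this theory for inexact calls, and we claim no novelty for the exponent $p/2$.

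For $N=1$, the lower bound $\Omega(p\log(1/\epsilon))$ on a box is due to \cite{NY}. It was obtained for randomised methods by a string-guessing argument in \cite{BGP}, and we use that argument inside each of many small cells. Hiding information in separated cells of a curved function is also a standard device, used for SDDP in \cite{ZhangSun}.

\subsection{Contributions}\label{sec:contrib}

Let $\alpha$ bound the $1$-norm of the subgradients of $g$, let $R$ bound the entries of the $x_i$, and define
\begin{equation}\label{eq:E}
E(k):=\min\Big\{\sum_{i\in\I}\pi_ie^{-k_i}:\ k_i\ge0,\ \sum_{i\in\I}k_i\le k\Big\},\qquad k\ge0 .
\end{equation}
This is the reverse water-filling function of rate--distortion theory \cite{CT}. Our contributions are the following.
\begin{itemize}
\item[(1)] For a convex master problem and any $Q\ge1$, a stabilised Adaptive Benders algorithm certifies any gap
\[
\epsilon\ \ge\ \delta\Pi+280\,\alpha R\,Q^{-2/p}E(Q/p)
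\]
with at most $2500\,Q\,\epsilon/(\epsilon-\delta\Pi)$ calls (Theorem~\ref{thm:main}). Under the tolerance condition of \cite{MMZ} this is at most $5000\,Q$ calls.
\item[(2)] For every $p$ and all weights, every randomised method with $Q$ calls has worst-case expected error at least $c\,\alpha R\,Q^{-2/p}E(34Q/p)$, where $c>0$ is an absolute constant. This holds even for linear programs and exact calls (Theorem~\ref{thm:lower}).
\item[(3)] If the master problem may be nonconvex, the optimal error is of order $\alpha R\,Q^{-2/p}\Pi$ (Theorems~\ref{thm:basic} and~\ref{thm:nonconvex}).
\item[(4)] In both cases every $\epsilon>\delta\Pi$ is reached, and no $\epsilon<\delta\Pi$ can be certified in general.
\end{itemize}
The main point is that the gain $Q^{-2/p}$ from sharing cuts and the gain $E(Q/p)$ from selecting nodes \emph{multiply}. On discounted scenario trees this improves on both earlier kinds of bound by a power of $1/\epsilon$ (Corollary~\ref{cor:tree}). The new step in the upper bound is to control a primal--dual potential from above by the functional Santal\'o inequality and from below by its reverse. This lets the cutting-plane stage start at the accuracy that sharing has already achieved. The new step in the lower bound is a multi-scale code that packs the hard instances without losing a factor depending on $p$.

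Only calls are counted. The auxiliary problems solved between calls are more expensive than the linear master problem of \cite{MMZ}, and we do not bound their cost. No attempt is made to optimise constants.

\subsection{Paper structure}

Section~\ref{sec:assump} fixes the assumptions. Section~\ref{sec:basic} gives a basic algorithm that relies on cut sharing alone, and Section~\ref{sec:enhanced} builds the stabilised algorithm on top of it. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:cases} works out the rate for two families of weights, and Section~\ref{sec:concl} concludes.

\section{Assumptions and problem modification}\label{sec:assump}

\subsection{Assumptions}

\begin{cond}\label{cond:1}
The set $\X$ is nonempty and compact, and $f$ is continuous. There is a known compact convex set $\B\subseteq[-R,R]^p$ that contains $x_i$ for all $\bx\in\X$ and $i\in\I$. On $\B$, the function $g$ is convex and $\alpha$-Lipschitz for $\|\cdot\|_\infty$.
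\end{cond}

\begin{cond}\label{cond:2}
For a fixed $\delta\ge0$, a call at $z\in\B$ returns $(\lo,s,\up)$ such that $\|s\|_1\le\alpha$ and
\[
\lo+s^\top(w-z)\le g(w)\quad\text{for all }w\in\B,\qquad g(z)\le\up\le\lo+\delta .
\]
\end{cond}

Both conditions are assumed throughout. They are the properties of $g$ and of the SDDP output used in \cite[Section~5]{MMZ}, except that we require them on a convex set, such as the convex hull of the feasible subvectors. Nothing else about \eqref{eq:SP} is used, and in particular $g$ need not be monotone. We say that the master problem is \emph{convex} if $\X$ and $f$ are convex. For $\epsilon>\delta\Pi$ we write
\[
\epsilon':=\epsilon-\delta\Pi,\qquad \rho:=\epsilon/\epsilon' .
\]
Thus $\rho\le2$ whenever $\epsilon\ge2\delta\Pi$.

\begin{remark}\label{rem:threshold}
If every call returns $(0,0,\delta)$, then both $g\equiv0$ and $g\equiv\delta$ are consistent with the answers. The two optimal values of $\mathbf{MP}$ differ by $\delta\Pi$, so no method can produce valid bounds with a smaller gap.
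\end{remark}

\subsection{Problem modification}

We divide the variables by $R$, and $f$, $g$, $\delta$ and $\epsilon$ by $\alpha R$. All algorithms, lemmas and proofs are therefore written for $\alpha=R=1$. We also extend $g$ to $\R^p$ by
\[
g(z):=\min_{w\in\B}\{g(w)+\|z-w\|_\infty\}.
\]
This leaves $g$ unchanged on $\B$. The extension is convex and $1$-Lipschitz, and $g-\|\cdot\|_\infty$ is bounded. Its conjugate $g^*(\mu):=\sup_z\{\mu^\top z-g(z)\}$ is $+\infty$ outside $\Lambda:=\{\mu:\|\mu\|_1\le1\}$.

\section{Basic algorithm with shared envelopes}\label{sec:basic}

\subsection{Bounding envelopes}

Suppose that calls at the points $z^j$, $j\in\mathcal S\ne\emptyset$, have returned $(\lo^j,s^j,\up^j)$. All nodes use the same envelopes
\begin{align}
\ell(z)&:=\min_{w\in\B}\Big\{\max_{j\in\mathcal S}\big[\lo^j+s^{j\top}(w-z^j)\big]+\|z-w\|_\infty\Big\},\label{eq:ell}\\
m(\mu)&:=\max_{j\in\mathcal S}\big[\mu^\top z^j-\up^j\big]\quad\text{for }\mu\in\Lambda,\qquad m(\mu):=+\infty\quad\text{otherwise},\\
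u(z)&:=\max_{\mu\in\Lambda}\{\mu^\top z-m(\mu)\}.
\end{align}
On $\B$, the function $\ell$ is the usual cutting-plane model. By duality, $u$ is the usual upper envelope formed from convex combinations and a norm penalty, as in \cite{MMZ,ZhangSun}. The function $m$ is a cutting-plane model of $g^*$. Further calls can only increase $\ell$ and $m$ and decrease $u$. Let
\[
D:=\max_{z\in\B}\{u(z)-\ell(z)\}.
\]

\begin{lemma}\label{lem:env}
The envelopes are convex, $\ell-\|\cdot\|_\infty$ is bounded, and the following hold on $\R^p$.
\begin{itemize}
\item[$i)$] $\ell\le g\le u$ and $m\le g^*$.
\item[$ii)$] $\ell(z)\ge\lo^j+s^{j\top}(z-z^j)$ and $u(z)\le\up^j+\|z-z^j\|_\infty$ for all $j\in\mathcal S$.
\item[$iii)$] $u-\ell\le D\le\delta+4$.
\end{itemize}
\end{lemma}

\begin{proof}
Convexity and boundedness follow from the definitions and the compactness of $\B$.

$i)$ Condition~\ref{cond:2} gives $\ell\le g$ and $m\le g^*$. Hence $u=m^*\ge g^{**}=g$.

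$ii)$ The first inequality holds because each cut is $1$-Lipschitz. The second follows from $m(\mu)\ge\mu^\top z^j-\up^j$.

$iii)$ If $w$ attains the minimum in \eqref{eq:ell}, then $\ell(z)\ge\ell(w)+\|z-w\|_\infty$. Since $u$ is $1$-Lipschitz, $u(z)-\ell(z)\le u(w)-\ell(w)\le D$. Finally, $ii)$ gives $u(w)-\ell(w)\le\delta+2\|w-z^j\|_\infty\le\delta+4$ for $w\in\B$.
\end{proof}

\subsection{Exploration algorithm}

Algorithm~\ref{alg:explore} makes each call where the envelopes are furthest apart.

\begin{algorithm}[!htb]
\caption{\texttt{Exploration}}\label{alg:explore}
choose $\eta>0$, and make a call at any point of $\B$\;
\While{$D>\delta+\eta$}{
make a call at a maximiser of $u-\ell$ over $\B$, and update the envelopes\;
}
\end{algorithm}

\subsubsection*{Convergence proof of the basic algorithm}

\begin{lemma}\label{lem:explore}
Algorithm~\ref{alg:explore} stops after at most $1+21(1+\delta/\eta)(120/\eta)^{p/2}$ calls.
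\end{lemma}

\begin{proof}
For a convex function $v$, let $\widehat v(w):=\min_{z\in\R^p}\{v(z)+\|w-z\|_2^2/(2p)\}$ be its Moreau envelope. Suppose that $v_1(z)\le a_1$ at some point $z$, and that $v_2\ge a_2+\sigma^\top(\,\cdot-z)$ everywhere. Then
\[
\widehat v_1(w)\le a_1+\frac{\|w-z\|_2^2}{2p},\qquad
\widehat v_2(w)\ge a_2+\sigma^\top(w-z)-\frac p2\|\sigma\|_2^2 ,
\]
and therefore
\begin{equation}\label{eq:moreau}
\widehat v_2(w)-\widehat v_1(w)\ge a_2-a_1-\frac{\|w-z-p\sigma\|_2^2}{2p}.
\end{equation}
Let $\mathcal W:=\{w:\|w\|_1\le4p\}$, which has volume $(8p)^p/p!\le(8e)^p$, and let $J:=\int_{\mathcal W}(\widehat u-\widehat\ell\,)$. The integrand lies in $[0,D]$ and never increases during the run.

Fix $h\in(0,4)$, and consider a call at $z$ made while $\delta+h<D\le\delta+2h$. Since $\up-\lo\le\delta$, either $\lo-\ell(z)>h/2$ or $u(z)-\up>h/2$. In the first case, apply \eqref{eq:moreau} with $v_1$ the old $\ell$, $v_2$ the new $\ell$, and $\sigma=s$. In the second case, apply it with $v_1$ the new $u$, $v_2$ the old $u$, and $\sigma$ a subgradient of the old $u$ at $z$. In both cases $\sigma\in\Lambda$, and the integrand at $z+p\sigma+y$ falls by at least $h/2-\|y\|_2^2/(2p)$.

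For $y\in[-\sqrt h,\sqrt h]^p$ the point $z+p\sigma+y$ lies in $\mathcal W$. The average of $\|y\|_2^2/(2p)$ over this cube is $h/6$, so $J$ falls by at least $(h/3)(2\sqrt h)^p$. Before the first such call $J\le(\delta+2h)(8e)^p$. The number of such calls is thus at most
\[
3(2+\delta/h)(16e^2/h)^{p/2}\le6(1+\delta/h)(120/h)^{p/2}.
\]
By Lemma~\ref{lem:env}$\,iii)$, the values $h=\eta,2\eta,4\eta,\dots$ below $4$ account for all calls in the loop. Summing over them and using $6/(1-2^{-1/2})<21$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:basic}
Let $Q\ge1$ and $\epsilon\ge\delta\Pi+120\,\alpha R\,Q^{-2/p}\Pi$. Whether or not the master problem is convex, Algorithm~\ref{alg:explore} with $\eta=\epsilon'/\Pi$, followed by one relaxed master problem, gives a certified $\epsilon$-optimal solution of $\mathbf{MP}$ with at most $22\rho Q$ calls.
\end{theorem}

\begin{proof}
We have $1+\delta/\eta=\rho$ and $(120/\eta)^{p/2}\le Q$, so Lemma~\ref{lem:explore} bounds the number of calls. Let $\bx$ minimise $f(\bx)+\sum_i\pi_i\ell(x_i)$ over $\X$. The minimum is a lower bound for $\mathbf{MP}$. The upper bound $f(\bx)+\sum_i\pi_iu(x_i)$ on the cost of $\bx$ exceeds it by at most $\Pi(\delta+\eta)=\epsilon$.
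\end{proof}

\section{Stabilised Adaptive Benders decomposition}\label{sec:enhanced}

In this section the master problem is convex. We run Algorithm~\ref{alg:explore} only to a coarse accuracy $\eta$, and then let two smoothed master problems select the calls. The analysis uses four published inequalities. In them, $\pi$ without a subscript is the circle constant, and $\mathcal K^\circ$ is the polar of $\mathcal K$.
\begin{itemize}
\item[(F1)] A log-concave probability density gives mass at least $1/e$ to every closed half-space that contains its mean \cite[Lemma~5.12]{LV}.
\item[(F2)] Let $f_1,f_2\ge0$ be integrable on $\R^p$, with $f_1(a)f_2(b)\le e^{-a^\top b}$ for all $a,b$. If $f_1$ has barycentre $0$, then $\int f_1\int f_2\le(2\pi)^p$ \cite{AKM,Lehec}.
\item[(F3)] An origin-symmetric convex body $\mathcal K\subset\R^p$ satisfies $\vol\mathcal K\,\vol\mathcal K^\circ\ge\pi^p/p!$ \cite{Kuperberg}.
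\item[(F4)] A convex body $\mathcal K\subset\R^p$ satisfies $\vol(\mathcal K-\mathcal K)\le4^p\vol\mathcal K$ \cite{RS}.
\end{itemize}

\subsection{Smoothed envelopes}

For $\tau>0$, define smoothed versions of $u=m^*$ and of $\ell^*$ by
\[
u_\tau(x):=\tau\ln\int_\Lambda e^{(x^\top\mu-m(\mu))/\tau}\,d\mu,\qquad
\psi_\tau(\lambda):=\tau\ln\int_{\R^p}e^{(\lambda^\top z-\ell(z))/\tau}\,dz .
\]
Both are convex, and further calls can only decrease them. The function $u_\tau$ is finite everywhere. Because $\ell-\|\cdot\|_\infty$ is bounded, $\psi_\tau(\lambda)$ is finite exactly when $\|\lambda\|_1<1$, and $\psi_\tau$ is lower semicontinuous by Fatou's lemma. Each function is differentiable where it is finite. Its gradient is the mean of the probability density proportional to the integrand.

For $x\in\R^p$ and $\|\lambda\|_1<1$, we measure the primal--dual gap at a node by
\begin{align*}
\phi_0(x,\lambda)&:=u(x)+\ell^*(\lambda)-x^\top\lambda,\\
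\phi_\tau(x,\lambda)&:=u_\tau(x)+\psi_\tau(\lambda)-x^\top\lambda-p\tau\ln(\tau/10).
\end{align*}
Since $u\ge\ell$, we have $\phi_0\ge0$. The first lemma collects the properties of such integrals that we need. Its first part is well known.

\begin{lemma}\label{lem:gibbs}
Let $V:\R^p\to\R\cup\{+\infty\}$ be closed, convex and coercive, with a domain of nonempty interior. Let $Z(\tau):=\int e^{-V/\tau}$, and let $\bar a$ be the mean of the density $e^{-V/\tau}/Z(\tau)$.
\begin{itemize}
\item[$i)$] Under this density, $V(\bar a)\le\mathbb EV\le\min V+p\tau$.
\item[$ii)$] If $A$ is affine and $A(\bar a)\ge V(\bar a)+6p\tau$, then $\tau\ln\int e^{-\max\{V,A\}/\tau}\le\tau\ln Z(\tau)-\tau/10$.
\item[$iii)$] If $0<\vartheta\le1$, then $\vartheta\tau\ln Z(\vartheta\tau)\le\vartheta\tau\ln Z(\tau)-(1-\vartheta)\min V$.
\end{itemize}
\end{lemma}

\begin{proof}
All three statements are unchanged by translating $V$ and adding a constant, so assume that $\min V=V(0)=0$.

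$i)$ By convexity $V(\tau a)/\tau$ is nondecreasing in $\tau$. Hence $\tau^{-p}Z(\tau)=\int e^{-V(\tau a)/\tau}da$ is nonincreasing. Its logarithmic derivative is $-p/\tau+\mathbb EV/\tau^2$, so $\mathbb EV\le p\tau$. The other inequality is Jensen's.

$ii)$ By (F1), the set $\{A\ge A(\bar a)\}$ has mass at least $1/e$. By $i)$ and Markov's inequality, $\{V>4p\tau\}$ has mass at most $1/4$. So $A-V\ge2p\tau\ge2\tau$ on a set of mass at least $1/e-1/4$. The integral loses a fraction at least $(1/e-1/4)(1-e^{-2})>1/10$.

$iii)$ Since $V\ge0$, we have $Z(\vartheta\tau)\le Z(\tau)$.
\end{proof}

The next two lemmas bound $\phi_\tau$ from both sides. The term $p\tau\ln\tau$ cancels in each of them, and this is what avoids a loss of $p\ln(1/\eta)$ calls per node. The first is a consequence of the functional reverse Santal\'o inequality (see \cite{KM}), which we derive with an explicit constant.

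\begin{lemma}\label{lem:reverse}
$\phi_\tau(x,\lambda)\ge0$.
\end{lemma}

\begin{proof}
We first show that every convex coercive $V:\R^p\to\R$ satisfies
\begin{equation}\label{eq:reverse}
\int e^{-V}\int e^{-V^*}\ge10^{-p}.
\end{equation}
Let $a_0$ minimise $V$, and put $W(a):=V(a_0+a)-V(a_0)$ and $\mathcal K:=\{W\le p\}$. Then $\int e^{-V}\ge e^{-V(a_0)-p}\vol\mathcal K$. The body $\mathcal L:=p(\mathcal K-\mathcal K)^\circ$ is origin-symmetric, and $a^\top b\le p$ for $a\in\mathcal K$ and $b\in\mathcal L$. A point outside $\mathcal K$ has the form $ta$ with $t>1$ and $W(a)=p$, and there $ta^\top b-W(ta)\le tp-tp=0$. Hence $W^*\le p$ on $\mathcal L$. Since $V^*(b)=W^*(b)+a_0^\top b-V(a_0)$, the symmetry of $\mathcal L$ and Jensen's inequality give $\int e^{-V^*}\ge e^{V(a_0)-p}\vol\mathcal L$. By (F3), (F4) and $p^p\ge p!$, we have $\vol\mathcal K\,\vol\mathcal L\ge(\pi/4)^p$. This proves \eqref{eq:reverse}, because $\pi/(4e^2)>1/10$.

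Now take $V(a):=(g(x+a)-\lambda^\top a)/\tau$. It is coercive because $\|\lambda\|_1<1$, and
\[
V^*(b)=\big(g^*(\lambda+\tau b)-x^\top(\lambda+\tau b)\big)/\tau .
\]
From $\ell\le g$ and $m\le g^*$ we obtain $\int e^{-V}\le e^{(\psi_\tau(\lambda)-x^\top\lambda)/\tau}$ and $\int e^{-V^*}\le\tau^{-p}e^{u_\tau(x)/\tau}$. Substituting in \eqref{eq:reverse} and taking logarithms gives the claim.
\end{proof}

\begin{lemma}\label{lem:santalo}
Let $\mu=\nabla u_\tau(x)$ and $z=\nabla\psi_\tau(\lambda)$. Then
$\phi_\tau(x,\lambda)\le(x-z)^\top(\mu-\lambda)+D+5p\tau$.
\end{lemma}

\begin{proof}
Define
\[
f_1(a):=e^{(\lambda^\top(z+a)-\ell(z+a))/\tau},\qquad f_2(b):=e^{(z^\top(\lambda+b)-m(\lambda+b))/\tau}.
\]
Their integrals are $e^{\psi_\tau(\lambda)/\tau}$ and $e^{u_\tau(z)/\tau}$, and $f_1$ has barycentre $0$ by the choice of $z$. Lemma~\ref{lem:env}$\,iii)$ and $u=m^*$ give $\ell(z+a)+m(\lambda+b)\ge(z+a)^\top(\lambda+b)-D$. Hence
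\[
f_1(a)f_2(b)\le e^{(z^\top\lambda+D)/\tau}\,e^{-a^\top b/\tau}.
\]
After rescaling $a$ and $b$ by $\sqrt\tau$, (F2) yields $\psi_\tau(\lambda)+u_\tau(z)\le z^\top\lambda+D+p\tau\ln(2\pi\tau)$. By convexity, $u_\tau(x)\le u_\tau(z)+\mu^\top(x-z)$. Adding these two inequalities and using $\ln(20\pi)<5$ completes the proof.
\end{proof}

\subsection{Smoothed master problems}

For $\bl=(\lambda_i)_{i\in\I}$, let
\begin{equation}\label{eq:F}
F(\bl):=\min_{\bx\in\X}\Big\{f(\bx)+\sum_i\pi_i\lambda_i^\top x_i\Big\}.
\end{equation}
Given a parameter $\tau_i>0$ for each node, we solve an upper master problem in primal form and a lower master problem in dual form:
\[
\mathbf{UMP}:\ \ \min_{\bx\in\X}\ f(\bx)+\sum_i\pi_iu_{\tau_i}(x_i),\qquad\quad
\mathbf{LMP}:\ \ \max_{\bl}\ F(\bl)-\sum_i\pi_i\psi_{\tau_i}(\lambda_i).
\]
Both are convex programs that need no calls. The first has a solution $\bx$ by compactness. The second has a solution $\bl$, with all $\|\lambda_i\|_1<1$, because its objective is upper semicontinuous and is finite exactly on the interior of $\Lambda^N$. From these solutions we compute
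\begin{equation}\label{eq:points}
\mu_i:=\nabla u_{\tau_i}(x_i),\qquad z_i:=\nabla\psi_{\tau_i}(\lambda_i),\qquad
\Gamma_i:=\mu_i^\top z_i-m(\mu_i)-\ell(z_i),
\end{equation}
and
\begin{equation}\label{eq:UL}
\mathrm U:=f(\bx)+\sum_i\pi_iu(x_i),\qquad \mathrm L:=F(\bl)-\sum_i\pi_i\ell^*(\lambda_i).
\end{equation}
Since $u\ge g$, the cost of $\bx$ is at most $\mathrm U$. Since $g(w)\ge\lambda_i^\top w-\ell^*(\lambda_i)$ for all $w$, the optimal value of $\mathbf{MP}$ is at least $\mathrm L$. For the analysis we also define
\[
S:=f(\bx)+\sum_i\pi_i\lambda_i^\top x_i-F(\bl)\ge0,\qquad \kappa_i:=(x_i-z_i)^\top(\mu_i-\lambda_i).
\]

\begin{lemma}\label{lem:master}
The points $z_i$ are the subvectors of some $\bz\in\X$, and so lie in $\B$. Moreover, $S+\sum_i\pi_i\kappa_i\le0$.
\end{lemma}

\begin{proof}
Optimality in $\mathbf{LMP}$ says that $(\pi_iz_i)_i$ is a supergradient of $F$ at $\bl$. The set of minimisers in \eqref{eq:F} is convex and compact. By Danskin's theorem, it therefore contains a point $\bz$ with subvectors $z_i$. Thus $F(\bl)=f(\bz)+\sum_i\pi_i\lambda_i^\top z_i$, and
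\[
S+\sum_i\pi_i\kappa_i=f(\bx)-f(\bz)+\sum_i\pi_i\mu_i^\top(x_i-z_i).
\]
The right-hand side is nonpositive by the optimality condition of $\mathbf{UMP}$.
\end{proof}

\subsection{Stabilised Adaptive Benders algorithm}

Algorithm~\ref{alg:main} proceeds in phases. Each node has an accuracy target $\gamma_i$, and heavier nodes have their targets tightened first.

\begin{algorithm}[!htb]
\caption{\texttt{Stabilised Adaptive Benders decomposition}}\label{alg:main}
choose $\epsilon>\delta\Pi$ and $\eta>0$, and run Algorithm~\ref{alg:explore} with this $\eta$\;
\For{$k=0,1,2,\dots$}{
set $t_k:=2^{-k}\eta\max_i\pi_i$\;
set $\gamma_i:=\min\{\eta,\,t_k/\pi_i\}$ and $\tau_i:=\gamma_i/(12p)$ for $i\in\I$\;
\Repeat{no call was made in this pass}{
solve $\mathbf{UMP}$ and $\mathbf{LMP}$, and compute $z_i$ and $\Gamma_i$ from \eqref{eq:points}\;
\If{$\Gamma_i>\delta+\gamma_i$ for some $i$}{
make a call at $z_i$ for one such $i$, and update the shared envelopes\;
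}
}
compute $\mathrm U$ and $\mathrm L$ from \eqref{eq:UL}\;
\lIf{$\mathrm U-\mathrm L\le\epsilon$}{\Return $\bx$, $\mathrm U$ and $\mathrm L$}
}
\end{algorithm}

\subsubsection*{Convergence proof of the stabilised algorithm}

We use the potential
\begin{equation}\label{eq:P}
P:=S+\sum_i\pi_i\phi_{\tau_i}(x_i,\lambda_i),
\end{equation}
which is nonnegative by Lemma~\ref{lem:reverse}. As a function of $(\bx,\bl)$, the right-hand side is the objective of $\mathbf{UMP}$ minus that of $\mathbf{LMP}$, plus a term that depends only on the $\tau_i$. The pair computed by the algorithm therefore minimises it. Let $P_k^{\rm first}$ and $P_k^{\rm last}$ be the values of $P$ in the first and last passes of phase $k$. With the targets of that phase, put
\[
G_k:=\sum_i\pi_i\gamma_i=\sum_i\min\{\pi_i\eta,\,t_k\},\qquad H_k:=\delta\Pi+\tfrac76G_k .
\]

\begin{lemma}\label{lem:call}
Phase $0$ makes no call. Each call in phase $k\ge1$ decreases $P$ by at least $t_k/(120p)$. In particular, every phase ends.
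\end{lemma}

\begin{proof}
After Algorithm~\ref{alg:explore} we always have $\Gamma_i\le u(z_i)-\ell(z_i)\le\delta+\eta$. So a call at node $i$ requires $\gamma_i<\eta$. This does not occur in phase $0$, and in phase $k$ it implies $\pi_i\tau_i=t_k/(12p)$. If the call returns $(\lo,s,\up)$, then
\[
\big[\lo-\ell(z_i)\big]+\big[\mu_i^\top z_i-\up-m(\mu_i)\big]\ge\Gamma_i-\delta>12p\tau_i ,
\]
and one of the two brackets exceeds $6p\tau_i$. If the first does, apply Lemma~\ref{lem:gibbs}$\,ii)$ with
\[
V(z)=\ell(z)-\lambda_i^\top z,\qquad A(z)=\lo+s^\top(z-z_i)-\lambda_i^\top z,\qquad\bar a=z_i .
\]
It shows that $\psi_{\tau_i}(\lambda_i)$ falls by at least $\tau_i/10$. If the second does, apply it with
\[
V(\mu)=m(\mu)-x_i^\top\mu,\qquad A(\mu)=\mu^\top z_i-\up-x_i^\top\mu,\qquad\bar a=\mu_i .
\]
It shows that $u_{\tau_i}(x_i)$ falls by at least $\tau_i/10$. No other term of \eqref{eq:P} increases. Thus, at the old pair $(\bx,\bl)$, the potential falls by at least $\pi_i\tau_i/10=t_k/(120p)$. Solving the master problems again can only decrease it further.
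\end{proof}

\begin{lemma}\label{lem:phase}
The following hold.
\begin{itemize}
\item[$i)$] At the end of phase $k$, $\mathrm U-\mathrm L\le H_k$.
\item[$ii)$] $P_0^{\rm last}\le H_0+G_0/4$.
\item[$iii)$] If phase $k+1$ takes place, then $2P_{k+1}^{\rm first}\le P_k^{\rm last}+2H_k+G_k/3$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the last pass of phase $k$, in which $\Gamma_i\le\delta+\gamma_i$ for all $i$. Put $\omega_i:=\kappa_i+\delta+\frac76\gamma_i$. Lemma~\ref{lem:master} gives
\begin{equation}\label{eq:sum}
S+\sum_i\pi_i\omega_i\le H_k .
\end{equation}
By Lemma~\ref{lem:gibbs}$\,i)$, we have $u(x_i)\le x_i^\top\mu_i-m(\mu_i)+p\tau_i$ and $\ell^*(\lambda_i)\le\lambda_i^\top z_i-\ell(z_i)+p\tau_i$. Adding these,
\begin{equation}\label{eq:phi0}
0\le\phi_0(x_i,\lambda_i)\le\Gamma_i+\kappa_i+2p\tau_i\le\omega_i .
\end{equation}
Lemma~\ref{lem:santalo} and $D\le\delta+\eta$ give
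\begin{equation}\label{eq:idle}
\phi_{\tau_i}(x_i,\lambda_i)\le\omega_i+\gamma_i/4\qquad\text{whenever }\gamma_i=\eta .
\end{equation}

$i)$ This follows from $\mathrm U-\mathrm L=S+\sum_i\pi_i\phi_0(x_i,\lambda_i)$, \eqref{eq:phi0} and \eqref{eq:sum}.

$ii)$ In phase $0$ every $\gamma_i$ equals $\eta$, so this follows from \eqref{eq:idle} and \eqref{eq:sum}.

$iii)$ In the next phase $\tau_i$ becomes $\vartheta_i\tau_i$, where $\frac12\le\vartheta_i\le1$, and $\vartheta_i=\frac12$ if $\gamma_i<\eta$. We keep the pair $(\bx,\bl)$ and omit the arguments $(x_i,\lambda_i)$. Applying Lemma~\ref{lem:gibbs}$\,iii)$ to both integrals gives
\[
\phi_{\vartheta_i\tau_i}\le\vartheta_i\phi_{\tau_i}+(1-\vartheta_i)\phi_0+p\tau_i\vartheta_i\ln(1/\vartheta_i).
\]
By \eqref{eq:phi0} and $2\vartheta\ln(1/\vartheta)\le1$, it follows that $2\phi_{\vartheta_i\tau_i}\le2\vartheta_i\phi_{\tau_i}+\omega_i+\gamma_i/12$. If $\gamma_i<\eta$, then $2\vartheta_i\phi_{\tau_i}=\phi_{\tau_i}$. If $\gamma_i=\eta$, then Lemma~\ref{lem:reverse} and \eqref{eq:idle} give $2\vartheta_i\phi_{\tau_i}\le\phi_{\tau_i}+\omega_i+\gamma_i/4$. Since $\omega_i\ge0$, in both cases
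\[
2\phi_{\vartheta_i\tau_i}\le\phi_{\tau_i}+2\omega_i+\gamma_i/3 .
\]
The first pair of phase $k+1$ minimises the new potential. Therefore
\[
2P_{k+1}^{\rm first}\le2S+\sum_i\pi_i\big(\phi_{\tau_i}+2\omega_i+\gamma_i/3\big)
=P_k^{\rm last}+S+2\sum_i\pi_i\omega_i+G_k/3 ,
\]
and the claim follows from $S\ge0$ and \eqref{eq:sum}.
\end{proof}

\begin{theorem}\label{thm:main}
Let the master problem be convex. For every $\epsilon>\delta\Pi$ and $\eta>0$, Algorithm~\ref{alg:main} stops with an $\epsilon$-optimal solution of $\mathbf{MP}$ and valid bounds satisfying $\mathrm U-\mathrm L\le\epsilon$. If a real number $Q\ge1$ satisfies
\begin{equation}\label{eq:rate}
\epsilon\ \ge\ \delta\Pi+280\,\alpha R\,Q^{-2/p}E(Q/p)
\end{equation}
and $\eta=3\epsilon'/(7E(Q/p))$, then the number of calls is at most
\[
2500\,\frac{\epsilon}{\epsilon-\delta\Pi}\,Q .
\]
\end{theorem}

\begin{proof}
Every phase ends by Lemma~\ref{lem:call}, and $G_k\le Nt_k\to0$. By Lemma~\ref{lem:phase}$\,i)$, the algorithm stops at the end of some phase $K$. It remains to count the calls.

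By \eqref{eq:rate}, $\eta\ge120\,Q^{-2/p}$. Since $E\le\Pi$, we also have $1+\delta/\eta\le1+\frac73\delta\Pi/\epsilon'\le\frac73\rho$. By Lemma~\ref{lem:explore}, the exploration makes at most $1+49\rho Q$ calls. If $K=0$, there are no others.

Let $K\ge1$. The algorithm did not stop in any phase $k<K$, so $H_k>\epsilon$. This gives
\begin{equation}\label{eq:continue}
\epsilon'<\tfrac76G_k\qquad\text{and}\qquad H_k=(\rho-1)\epsilon'+\tfrac76G_k\le\tfrac76\rho G_k,\qquad k<K .
\end{equation}
Since $t_{k+1}=t_k/2$, parts $ii)$ and $iii)$ of Lemma~\ref{lem:phase} now imply
\[
\frac{P_0^{\rm last}}{t_0}\le2\rho\frac{G_0}{t_0},\qquad
\frac{P_{k+1}^{\rm first}}{t_{k+1}}\le\frac{P_k^{\rm last}}{t_k}+3\rho\frac{G_k}{t_k},\qquad k<K .
\]
By Lemma~\ref{lem:call}, phase $k$ makes at most $120p\,(P_k^{\rm first}-P_k^{\rm last})/t_k$ calls. We sum over $k$, telescope, and use $P_K^{\rm last}\ge0$. The phases together make at most
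\begin{equation}\label{eq:count}
600\,\rho\,p\sum_{k<K}G_k/t_k
\end{equation}
calls.

To bound this sum, put $t:=t_{K-1}$ and $r_i:=\pi_i\eta/t$, and define
\[
\nu(r):=\min_{y\ge0}\{re^{-y}+y\}=\begin{cases}r,&r\le1,\\1+\ln r,&r>1,\end{cases}
\qquad n:=\sum_i\nu(r_i).
\]
We have $\sum_{j\ge0}\min\{1,2^{-j}r\}\le2\nu(r)$. Indeed, for $r\le1$ the sum is $2r$. For $r=2^{a+b}$, with an integer $a\ge0$ and $0\le b<1$, it is $a+1+2^b\le2+\log_2r\le2\nu(r)$. Consequently
\[
\sum_{k<K}G_k/t_k\le\sum_i\sum_{j\ge0}\min\{1,2^{-j}r_i\}\le2n .
\]
Let $(k_i)$ attain $E(Q/p)$, and take $y=k_i$ in the definition of $\nu(r_i)$. Using \eqref{eq:continue} and $G_{K-1}=t\sum_i\min\{1,r_i\}\le tn$, we get
\[
n\le\frac{\eta E(Q/p)}t+\frac Qp=\frac{3\epsilon'}{7t}+\frac Qp<\frac{G_{K-1}}{2t}+\frac Qp\le\frac n2+\frac Qp .
\]
Hence $n<2Q/p$, and \eqref{eq:count} is at most $2400\rho Q$. The total is at most $1+2449\rho Q\le2500\rho Q$.
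\end{proof}

\section{Lower bounds}\label{sec:lower}

A \emph{method with $Q$ calls} knows $f$, $\X$, $\B$, $\alpha$ and the weights. It makes at most $Q$ adaptive calls, anywhere in $\B$, and returns a point of $\X$. It may use randomness and unlimited computation, and it need not certify its answer. Its error is the cost of that point minus the optimal value. In this section $\B=[-1,1]^p$, and each call returns the exact value and a subgradient. Such answers satisfy Condition~\ref{cond:2} for every $\delta\ge0$.

\subsection{Hard instances}

We hide an independent problem in each of $M$ small boxes. The curvature that keeps the boxes apart is Euclidean, whereas the hidden problems grow at a rate measured in $\|\cdot\|_\infty$. The third inequality below reconciles the two norms.

\begin{lemma}\label{lem:code}
For every integer $M\ge1$, there are a number $r$ with $e^{-20}M^{-1/p}\le r\le1$ and points $c_1,\dots,c_M\in[-\frac12,\frac12]^p$ such that each difference $\Delta=c_a-c_b$, $a\ne b$, satisfies
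\[
\|\Delta\|_\infty\ge r,\qquad\|\Delta\|_2^2\ge pr^2,\qquad\|\Delta\|_2^2\ge\tfrac14pr\|\Delta\|_\infty .
\]
\end{lemma}

\begin{proof}
For $k\ge0$ let $\theta_k:=(8/9)^k$, and let $\mathcal C_k\subseteq\{0,1\}^p$ be a maximal set with pairwise Hamming distances greater than $\theta_kp$. A Hamming ball of radius $\theta p$, $0<\theta\le1$, has at most $\theta^{-\theta p}(1+\theta)^p\le(e/\theta)^{\theta p}$ points. As in the Gilbert--Varshamov bound, maximality gives $|\mathcal C_k|\ge2^p(e/\theta_k)^{-\theta_kp}$. Since
\[
\sum_{k\ge0}\theta_k\ln(e/\theta_k)=9+72\ln(9/8)<18,
\]
we have $\prod_{k<n}|\mathcal C_k|\ge(2^ne^{-18})^p$. Let $n$ be the least integer with $2^n\ge e^{18}M^{1/p}$, and put $r:=2^{-n-1}$. Then the product is at least $M$, and $r$ is in the stated range.

Let $L_k:=2^{k+1}-(3/2)^k$. Then $\sum_{j<k}L_j=2^{k+1}-2(3/2)^k$, so that $L_k-\sum_{j<k}L_j=(3/2)^k$. Consider the points
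\[
r\sum_{k<n}L_kv_k-\tfrac12\mathbf 1,\qquad v_k\in\mathcal C_k,
\]
all of which lie in $[-\frac12,\frac12]^p$. Take two different sequences $(v_k)$, and let $k$ be the largest index at which they differ. In more than $\theta_kp$ coordinates, the two points differ by at least $r(3/2)^k$. Hence $\|\Delta\|_\infty\ge r$ and $\|\Delta\|_2^2\ge pr^2(8/9)^k(9/4)^k=pr^22^k$. Also $\|\Delta\|_\infty\le r\sum_{j\le k}L_j\le r2^{k+2}$. The three inequalities follow, and we keep any $M$ of the points.
\end{proof}

With each centre we associate the affine function
\[
T_a(x):=\frac{\|x\|_2^2-\|x-c_a\|_2^2-\mathbf 1^\top x}{4p}.
\]
Its gradient has all entries in $[-1/(2p),0]$.

The hidden problems are built from one-dimensional functions of the kind used in \cite{NY,BGP}. For a string $\xi\in\{-1,1\}^J$, put $h_d:=16^{-d}/15$ and $\bar y_d:=\sum_{k=1}^d\xi_k4^{-k}$. For $y\in\R$ define
\begin{align*}
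V_d(y)&:=h_d+4^{-d}|y-\bar y_d|,&&0\le d\le J,\\
A_d(y)&:=h_{d-1}-4^{1-d}\xi_d(y-\bar y_{d-1}),&&1\le d\le J,
\end{align*}
and $\chi(y):=\max_dA_d(y)$. Both $V_d$ and $A_d$ depend only on the first $d$ signs.

\begin{lemma}\label{lem:string}
For every $y\in\R$ and $0\le d<J$, the following hold.
\begin{itemize}
\item[$i)$] $A_{d'}(y)\le V_d(y)$ for all $d'>d$.
\item[$ii)$] $A_{d+1}(y)=V_d(y)\ge h_d$ for at least one of the two values of $\xi_{d+1}$.
\item[$iii)$] $|\chi(y)-\frac1{15}|\le|y|$. Moreover, $|\bar y_J|\le\frac13$ and $\chi(\bar y_J)<0$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $V_d$ is the maximum of $A_{d+1}$ over the two values of $\xi_{d+1}$, which gives $ii)$. Since $|\bar y_d-\bar y_{d-1}|=4^{-d}$ and $h_d+16^{-d}=h_{d-1}$, we have $V_d\le V_{d-1}$ for $d\ge1$, which gives $i)$. The first claim in $iii)$ follows from $A_1\le\chi\le V_0$, and the second from $\sum_{k\ge1}4^{-k}=\frac13$. Finally, $\xi_d(\bar y_J-\bar y_{d-1})\ge\frac234^{-d}$, so $A_d(\bar y_J)\le16^{1-d}(\frac1{15}-\frac16)<0$ for $1\le d\le J$.
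\end{proof}

Let $q:=\max\{1,\lfloor p/2\rfloor\}$, so that $q\ge p/3$. We use the coordinates in pairs, in order to make $g$ monotone as required in \cite{MMZ}. For $p\ge2$, $a\le M$ and $j\le q$, let
\[
y_{aj}(x):=\tfrac2r\big[(x-c_a)_{2j-1}-(x-c_a)_{2j}\big],\qquad
o_{aj}(x):=\tfrac2r\big[(x-c_a)_{2j-1}+(x-c_a)_{2j}\big].
\]
For $p=1$, let $y_{a1}(x)=o_{a1}(x):=\frac4r(x-c_a)$. Give each pair $(a,j)$ its own string, with functions $A_{ajd}$, $V_{ajd}$ and $\chi_{aj}$. With $\beta:=r^2/384$, define
\begin{equation}\label{eq:hard}
g(x):=\max_{a,j,d}\Big\{T_a(x)+\beta\big[A_{ajd}(y_{aj}(x))-o_{aj}(x)\big]\Big\},
\end{equation}
and let
\[
\X_a:=\{x:\ \|x-c_a\|_\infty\le r/4,\ o_{a1}(x)=\dots=o_{aq}(x)\}\subseteq\B .
\]
As $x$ ranges over $\X_a$, the vector $(y_{aj}(x))_j$ takes every value in $[-1,1]^q$.

\begin{lemma}\label{lem:hard}
The function \eqref{eq:hard} is convex, nonincreasing in each coordinate, and $1$-Lipschitz for $\|\cdot\|_\infty$. It is the value function of a one-stage problem of the form \eqref{eq:SP}. For $x\in\X_a$,
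\begin{equation}\label{eq:cell}
g(x)=T_a(x)-\beta\,o_{a1}(x)+\beta\max_j\chi_{aj}(y_{aj}(x)).
\end{equation}
\end{lemma}

\begin{proof}
Each $A_{ajd}$ has slope in $[-1,1]$. So the second term of each piece in \eqref{eq:hard} has a nonpositive gradient of $1$-norm at most $8\beta/r\le\frac12$. The gradient of $T_a$ is also nonpositive with $1$-norm at most $\frac12$, which proves the first sentence. By monotonicity, $g(x)$ is the least $t$ for which some $w\le x$ has all pieces at most $t$. This is a linear program with $x$ on the right-hand side.

Let $x\in\X_a$, $b\ne a$ and $\Delta=c_a-c_b$. By Lemma~\ref{lem:code}, $\|x-c_a\|_2\le r\sqrt p/4\le\|\Delta\|_2/4$, and so $\|x-c_b\|_2\ge\frac34\|\Delta\|_2$. Thus
\[
T_a(x)-T_b(x)\ge\frac{\|\Delta\|_2^2}{8p}\ge\frac{r\|\Delta\|_\infty}{32}.
\]
By Lemma~\ref{lem:string}$\,iii)$, the quantity $\beta\max_j[\chi_{bj}(y_{bj}(x))-o_{bj}(x)]$ is within $8\beta\|x-c_b\|_\infty/r$ of $\beta/15$, and likewise for $a$. The two quantities therefore differ by at most
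\[
\frac{8\beta}r\Big(\|\Delta\|_\infty+\frac r2\Big)\le\frac{12\beta}r\|\Delta\|_\infty=\frac{r\|\Delta\|_\infty}{32}.
\]
So the maximum in \eqref{eq:hard} is attained by a piece with index $a$, which gives \eqref{eq:cell}.
\end{proof}

\subsection{Proof of the lower bounds}

Let all signs be independent and uniform. A call at $z$ is answered as follows. The pieces $(a,j,d)$ of \eqref{eq:hard} are ranked by decreasing value at $z$, with ties broken by smaller $d$ and then lexicographically by $(a,j)$. The value and gradient of the first piece are returned.

\begin{lemma}\label{lem:reveal}
The calls of a deterministic method with $Q$ calls can be answered by uncovering initial segments of the strings, with at most $2Q$ signs uncovered in expectation. Given the uncovered signs, the others are independent and uniform.
\end{lemma}

\begin{proof}
Suppose that $d_{aj}$ signs of string $(a,j)$ are uncovered. To answer a call at $z$, list all pieces with $d\le d_{aj}$, which are known. For each string with $d_{aj}<J$, add a placeholder with index $(a,j,d_{aj}+1)$. Its value is that of the piece with this index, with $V_{ajd_{aj}}$ in place of $A_{aj,d_{aj}+1}$. Rank the list by the rule above. By Lemma~\ref{lem:string}$\,i)$, no unknown piece ranks ahead of the placeholder of its string.

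If the first entry is a known piece, it is therefore the answer. Otherwise, uncover the next sign of the string whose placeholder is first, and repeat. By Lemma~\ref{lem:string}$\,ii)$, with probability at least $\frac12$ the new piece has the value of the placeholder, in which case it ranks first and the call is answered. So each call uncovers at most two signs in expectation. Every decision to uncover a sign or to stop depends only on signs already uncovered, which proves the last claim.
\end{proof}

There may be more nodes than boxes. We group them by the merging rule of Huffman coding.

\begin{lemma}\label{lem:merge}
For every integer $M\ge1$, the nodes can be partitioned into at most $M$ groups, with total weights $w_a$, such that
\[
\sum_aw_ae^{-k_a}\ge E(k)/12\qquad\text{whenever }k_a\ge0\text{ and }\sum_ak_a\le k\le M/2 .
\]
\end{lemma}

\begin{proof}
If $N\le M$, use singletons. Otherwise, start from singletons and merge the two lightest groups until $M$ groups remain. Let $w_{\min}$ be the least final weight. When groups of weights $w\le w'$ are merged, every group from then on has weight at least $w'$. So every final group that is not a singleton has weight at most $2w_{\min}$.

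Let $Z:=\sum_aw_ae^{-k_a}$. At least $M/2$ groups have $k_a\le1$, so $Z\ge Mw_{\min}/(2e)$. The groups that are not singletons thus have total weight at most $2Mw_{\min}\le4eZ$. In \eqref{eq:E}, give the node of each singleton group the value $k_a$, and give all other nodes $0$. This shows that $E(k)\le(1+4e)Z\le12Z$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all integers $p,N,Q\ge1$, all weights $\pi_i>0$, and every randomised method with $Q$ calls, there is an instance on which the expected error is at least
\[
c\,\alpha R\,Q^{-2/p}E(34Q/p).
\]
In this instance $f$ is affine, $\X$ is a polytope, $g$ is polyhedral and nonincreasing, and the calls are exact.
\end{theorem}

\begin{proof}
Take $M:=68Q$ boxes and strings of length $J:=4Q+1$, and let $g$ be given by \eqref{eq:hard}. Group the nodes by Lemma~\ref{lem:merge}, and let $a(i)$ be the group of node $i$. Define
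\[
\X:=\prod_i\X_{a(i)},\qquad f(\bx):=-\sum_i\pi_i\big[T_{a(i)}(x_i)-\beta\,o_{a(i)1}(x_i)\big].
\]
These data do not depend on the strings. By \eqref{eq:cell}, the objective of $\mathbf{MP}$ is
\begin{equation}\label{eq:obj}
\beta\sum_i\pi_i\max_j\chi_{a(i)j}\big(y_{a(i)j}(x_i)\big).
\end{equation}
The problem separates over the nodes, and each term has a negative minimum by Lemma~\ref{lem:string}$\,iii)$. So the error is at least the sum of the positive parts of the terms of \eqref{eq:obj}.

Fix the internal randomness of the method, and answer its calls as in Lemma~\ref{lem:reveal}. With probability at least $\frac12$, at most $4Q$ signs are uncovered. Condition on any such outcome, which determines the point returned. Let $d_a:=\min_jd_{aj}<J$. By Lemma~\ref{lem:string}$\,ii)$, applied to a string attaining this minimum, the term of each node $i$ in group $a$ is at least $\beta\pi_ih_{d_a}$ with probability at least $\frac12$. The conditional expected error is thus at least $\frac\beta{30}\sum_aw_a16^{-d_a}$.

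The numbers $k_a:=d_a\ln16$ satisfy $\sum_ak_a\le4Q\ln16/q\le34Q/p\le M/2$. By Lemma~\ref{lem:merge}, the unconditional expected error is at least $\beta E(34Q/p)/720$. Also
\[
\beta=\frac{r^2}{384}\ge\frac{e^{-40}}{384\cdot68^2}\,Q^{-2/p}.
\]
The bound persists after averaging over the randomness of the method, and hence holds for some fixed choice of the strings.
\end{proof}

The factor $E(Q/p)$ does depend on convexity of the master problem, as a standard search argument shows.

\begin{theorem}\label{thm:nonconvex}
If $\X$ may be a finite set, then for all integers $p,N,Q\ge1$ and all weights, every randomised method with $Q$ exact calls has expected error at least $c\,\alpha R\,Q^{-2/p}\Pi$ on some instance, where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Take $M:=4Q$ in Lemma~\ref{lem:code}. Let $\X:=\{c_1,\dots,c_M\}$, let $x_i=\bx$ for all $i$, and put $f(c_a):=-\Pi T_a(c_a)$. Choose $a^*$ uniformly, and let $g$ be the maximum of the functions $T_a$ after $T_{a^*}$ has been lowered by $r^2/4$. For $b\ne a$ we have $T_a(c_a)-T_b(c_a)=\|c_a-c_b\|_2^2/(4p)\ge r^2/4$. So the objective is $-\Pi r^2/4$ at $c_{a^*}$ and $0$ at the other points.

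Let $a(z)$ be the first index that maximises $T_a(z)$. A call at $z$ returns the piece $T_{a(z)}$ if $a(z)\ne a^*$, and any maximal piece of $g$ otherwise. Fix the randomness of the method, and run it against the answers $T_{a(z)}$. Its calls and its output involve at most $Q+1\le M/2$ indices, which do not depend on $a^*$. With probability at least $\frac12$ the index $a^*$ is not among them. The true run is then the same, and its error is $\Pi r^2/4$. Since $r^2\ge e^{-40}Q^{-2/p}/16$, averaging as before proves the theorem.
\end{proof}

\section{Case studies}\label{sec:cases}

We now evaluate the rate for two families of weights. In both, the master problem is convex and $\epsilon\ge2\delta\Pi$, so that $\epsilon'\ge\epsilon/2$ and $\rho\le2$.

\subsection{Equally weighted nodes}

\begin{corollary}\label{cor:equal}
Let $\pi_i=\Pi/N$ and $\bar\epsilon:=\epsilon/(\alpha R\Pi)\in(0,1]$. With a suitable $\eta$, Algorithm~\ref{alg:main} makes at most
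\[
10^4\,N\ln\Big(1+\frac{(560/\bar\epsilon)^{p/2}}N\Big)
\]
calls. Conversely, if a method with $Q\ge1$ calls has expected error at most $\epsilon$ on all instances, then, with $c$ as in Theorem~\ref{thm:lower},
\[
Q\ge\frac N{18}\ln\Big(1+\frac{(c/\bar\epsilon)^{p/2}}N\Big).
\]
\end{corollary}

\begin{proof}
By convexity, $E(k)=\Pi e^{-k/N}$. So \eqref{eq:rate} holds if $Qe^{Q/(2N)}\ge Y:=(560/\bar\epsilon)^{p/2}$. Since $(1+y)\ln(1+y)\ge y$, this is true for $Q=2N\ln(1+Y/N)\ge1$, and Theorem~\ref{thm:main} gives the upper bound. For the converse, Theorem~\ref{thm:lower} gives $Qe^{17Q/N}\ge(c/\bar\epsilon)^{p/2}$. Now use $1+ye^{17y}\le e^{18y}$ with $y=Q/N$.
\end{proof}

For $N=1$ this is the classical order $p\ln(1/\bar\epsilon)$. As $N$ grows, sharing saves of the order of $\ln N$ calls per node, until the total levels off at $\Theta(1/\bar\epsilon)^{p/2}$.

\subsection{Discounted scenario trees}

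Consider a tree with depths $0,\dots,\bar d$, in which each node other than a leaf has $b\ge2$ equally likely children. With a discount factor $\varrho\in(0,1)$ per period, a node at depth $d$ has weight $(\varrho/b)^d$. Put $\zeta:=\log_b(1/\varrho)$.

\begin{corollary}\label{cor:tree}
Fix $p$, $b$, $\varrho$, $\alpha$ and $R$. As $\epsilon\to0$, Algorithm~\ref{alg:main} with a suitable $\eta$ makes
\[
O\big(\epsilon^{-p/(2+\zeta p)}\big)
\]
calls, uniformly in $\bar d$. This order is optimal whenever the number of leaves $b^{\bar d}$ is at least $\epsilon^{-p/(2+\zeta p)}$.
\end{corollary}

\begin{proof}
For an integer $h\ge0$, give each node at depth $d<h$ the value $k_i=2(h-d)\ln(1/\varrho)$, and give all other nodes $0$. These values sum to at most $4b^h\ln(1/\varrho)$, and
\[
\sum_i\pi_ie^{-k_i}\le\sum_{d<h}\varrho^{2h-d}+\sum_{d\ge h}\varrho^d\le\frac{2\varrho^h}{1-\varrho}.
\]
Since $\varrho^h=(b^h)^{-\zeta}$, we have $E(k)=O(k^{-\zeta})$ uniformly in $\bar d$. Theorem~\ref{thm:main} gives the upper bound.

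If $1\le k\le b^{\bar d}$, choose $h$ with $b^{h-1}<k\le b^h$. By convexity, the nodes at depth $h$ contribute at least $\varrho^he^{-k/b^h}\ge(\varrho/e)k^{-\zeta}$ to $E(k)$. As $E$ is nonincreasing, Theorem~\ref{thm:lower} gives an error $\Omega(Q^{-2/p-\zeta})$ whenever $34Q/p\le b^{\bar d}$. So a method with error at most $\epsilon$ has either $Q>p\,b^{\bar d}/34$ or $Q=\Omega(\epsilon^{-p/(2+\zeta p)})$, and both cases give the claim.
\end{proof}

Approximating $g$ everywhere takes of the order of $\epsilon^{-p/2}$ calls. Discarding the deep nodes and applying \cite{Dong} to the rest gives a bound of order $\epsilon^{-1/\zeta}$, up to logarithms. The exponent $p/(2+\zeta p)=(2/p+\zeta)^{-1}$ is smaller than both. For example, if $p=10$ and $\zeta=1/5$, both earlier exponents equal $5$ and the optimal exponent is $5/2$.

\section{Conclusions}\label{sec:concl}

We have replaced the finite convergence theorem of \cite{MMZ} by a bound on the number of SDDP calls that is optimal, up to absolute constants, throughout the range of tolerances covered by that theorem. The algorithm consists of (1) an exploration stage that builds envelopes shared by all nodes, and (2) a stabilised stage that refines them at points chosen by two smoothed master problems. It also converges for $\delta\Pi<\epsilon\le2\delta\Pi$. We do not know the best dependence on $\epsilon/(\epsilon-\delta\Pi)$ as $\epsilon$ approaches $\delta\Pi$. The lower bounds do not apply to methods that work inside the subproblem, for example by reusing stage cuts between SDDP runs. It also remains open whether a stabilisation based only on linear or quadratic programs attains the same rate.

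\end{document}
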